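\documentclass[11pt,a4paper]{article}
\usepackage[margin=29mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\calN}{\mathcal N}
\title{Monitoring Precision and\\the Number of Hidden Network States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When producers anticipate a regulator's response to a Gaussian signal, monitoring helps to determine the distribution of the state being monitored. We ask how many values that state can take in the two-population network economy of Jaag (2026) when the coordination signal is arbitrary. The answer depends on monitoring precision $\tau$ and on the ratio $\theta$ of the net private incentive to specialize to the anticipation coefficient. Every equilibrium has finitely many states, and at most three under weak feedback. For fixed $\theta\in(-1,0)$, the maximum number has exact order $\tau$ as $\tau\to\infty$. For fixed $\theta\geq0$, it grows at least as a positive power of $\tau$ and at most linearly. A threshold appears if the equilibrium must be stable when the regulator's beliefs track private adjustment. At large $\tau$, the maximum is then two for $-1<\theta<3$, and $\log\tau/[2\log(3+2\theta)]+O(1)$ for $\theta>3$. The additional stable states that we construct are exponentially rare, and the regulator mistakes each for its neighbor. The stable count at $\theta=3$ and the exact order of the unrestricted count for $\theta\geq0$ remain open.
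\end{abstract}

\section{Introduction}

An agency that buys a monitoring technology usually starts from a list of the configurations it may need to tell apart. If producers expect public services to follow the agency's diagnosis, however, the list is itself an equilibrium outcome. A pattern of specialization can be sustained by the way in which it will be misread.

For example, suppose that one cluster of producers almost always leads. A reversal then looks like measurement error, and the agency continues to support the usual leader. The new leader receives no support and specializes less than it otherwise would. A stronger and still rarer reversal is mistaken for the first one, attracts the corresponding service, and settles at yet another level of activity. Each state provides the diagnosis that sustains the next.

We study this mechanism in the economy of \citet{jaag2026}. That paper selects a fair binary sunspot, so its regulator faces two hidden states. We allow every sunspot and ask how many states there can be. With no monitoring, perfect monitoring, or no anticipation, all states solve one cubic equation and there are at most three. Precise but imperfect monitoring behaves differently from all of these benchmarks.

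Let $\tau$ be the precision, and let $\theta$ be the private incentive to specialize, net of the corrective charge, divided by the anticipation coefficient. We obtain three results. First, every equilibrium has finitely many states. Under Jaag's weak-feedback inequality it has at most three, and at most two if it is stable. Second, for each fixed $\theta>-1$ the number of states is unbounded as $\tau$ grows. When $-1<\theta<0$, its maximum has exact order $\tau$, although the signal can reliably separate only of the order of $\sqrt\tau$ activity levels. Third, for $\theta\neq3$ and large $\tau$ we count the states that survive when the regulator's beliefs move with private activity. The maximum is two for $-1<\theta<3$. For $\theta>3$ it is logarithmic in $\tau$, and we determine it up to a bounded error.

These maxima range over all sunspot distributions, which may depend on $\tau$. The next section discusses earlier work. We then describe the economy, state the counts, and consider what they mean for regulation. The appendices contain the proofs.

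\section{Related Literature}

The closest work is \citet{jaag2026}, from which we take the model. It derives the amplitude of the fair binary equilibrium and gives a weak-feedback condition for its uniqueness. Its stability analysis holds the expected public service fixed. It does not examine other sunspots or the joint adjustment of beliefs and activity. We know of no earlier count of the equilibrium states in this model.

Sunspot equilibria originate with \citet{cass1983}, and their stability under learning is studied by \citet{woodford1990} and \citet{evans2001}. \citet{bagwell1995} and \citet{vandamme1997} show that slight observation noise changes the equilibria of a sequential game. Bagwell's observation that a confident observer disregards a precise signal underlies the first step of our example. \citet{grafenhofer2019} obtain multiple equilibria from precise signals about actions in a coordination game. Geometric accumulation of outcomes near a point of agreement occurs in the cheap-talk model of \citet{alonso2008}. The distribution of the state is exogenous there, whereas it is the unknown in our problem.

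Several of our tools come from the study of Gaussian channels and mixtures. \citet{smith1971} uses analyticity to show that the capacity-achieving input on $[-A,A]$ is discrete. \citet{dytso2020} count complex zeros to bound its support by $O(A^2)$, and our general upper bound adapts that idea. \citet{firdaus2026} prove a lower bound of order $A^{4/3}$ for that problem. \citet{kashyap2020} construct mixtures with order $A^2$ modes. These results do not give our lower bound, which requires the zeros of an equilibrium equation to be the atoms of the prior that generates it. The last step of that bound uses the trigonometric moment method of \citet{ma2024}. Finally, our potential has the form of the mollified relative entropy, whose derivatives are studied by \citet{huix2024}. They minimize this functional, while our adjustment process ascends it. We claim no novelty for the differentiation formulas.

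\section{Network Economy, Sunspots, and Stability}

\subsection{Private activity and anticipated policy}

There are two equal populations of atomistic producers. Each producer spreads interaction weight $q\in(0,1]$ uniformly over the other population and weight $1-q$ over its own. Up to terms that it cannot affect, a producer with activity $z_i$ receives
\[
-\tfrac12z_i^2-\alpha z_i\!\int\! w_{ij}z_j\,dj
-\tfrac1{32}\!\int\! w_{ij}(z_i-z_j)^4dj
-\tfrac r4\!\int\! w_{ij}(z_i-z_j)^2dj\pm\omega z_it .
\]
Here $\alpha>0$, $r\geq0$ is the corrective charge, $t$ is a signed public service, and the last sign is that of the producer's population. Producers observe a sunspot $S$ with an arbitrary distribution.

Payoffs are strictly concave in own activity, so members of a population act alike. Averaging the two first-order conditions shows that mean activity is zero. Their half-difference is
\begin{equation}
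(\varepsilon-qr)d-qd^3+\omega\E[t\mid S]=0,\qquad
\varepsilon=\alpha(2q-1)-1,\label{eq:foc}
\end{equation}
where $d$ is half the difference between the two activities. The regulator observes $Y=d+N/\sqrt\tau$, with $N$ standard normal and independent of $S$. It maximizes the posterior expectation of $\beta dt-\chi t^2/2$, with $\beta,\chi>0$, and therefore sets $t=(\beta/\chi)\E[d\mid Y]$. Write $\mu=\omega\beta/\chi$. We assume throughout that $\mu>0$ and $0<\tau<\infty$.

An \emph{equilibrium} is an integrable $d=d(S)$ satisfying \eqref{eq:foc} almost surely. This is a condition on the law of $d$. The points of its support are the \emph{states}.

\subsection{The equilibrium equation in units of noise}

Put $X=\sqrt\tau\,d$ and rescale the signal so that $Y=X+N$. Define
\begin{equation}
\theta=\frac{\varepsilon-qr}{\mu},\qquad \lambda=\frac q{\mu\tau},\qquad
h(x)=\lambda x^3-\theta x,
\end{equation}
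and let $M(y)=\E[X\mid Y=y]$ and $g(x)=\E M(x+N)$. Equation \eqref{eq:foc} becomes
\begin{equation}
h(X)=g(X)\quad\text{almost surely}.\label{eq:eq}
\end{equation}
The left side is the expected diagnosis needed to sustain a state. The right side is the expected diagnosis that the state receives.

For $\theta>-1$, set $s=1+\theta$, $A=\sqrt{s/\lambda}$, and $\Lambda=h'(A)=3+2\theta>1$. Thus $A^2$ is proportional to $\tau$. We use two factorizations:
\begin{equation}
x-h(x)=\lambda x(A^2-x^2),\qquad h(x)+A=(x+A)\,[1-\lambda x(A-x)].\label{eq:factor}
\end{equation}
Let $\phi$ be the density of $N$ and $\rho$ the density of $Y$. For bounded $X$, Bayes' rule gives the standard identities
\begin{equation}
\begin{gathered}
M(y)=y+(\log\rho)'(y),\qquad M'(y)=\Var(X\mid Y=y),\\
\E[e^{uX}\mid Y=y]=\exp\int_0^uM(y+v)\,dv .
\end{gathered}\label{eq:bayes}
\end{equation}
In particular, $M$ and $g$ are nondecreasing.

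\subsection{Adjustment with consistent beliefs}

The fixed-beliefs criterion of \citet{jaag2026} amounts to $h'(x)>0$ at every state. We also consider gradient adjustment during which the regulator's prior remains correct. For states $x_i$ with fixed probabilities $p_i$, this is, after rescaling time,
\begin{equation}
\dot x_i=g(x_i)-h(x_i),\label{eq:dyn}
\end{equation}
where $g$ is recomputed from the current positions. An equilibrium is \emph{stable} if all eigenvalues of the linearization are negative. It is \emph{semistable} if none is positive. The next result shows that the eigenvalues are real.

\begin{proposition}[An information potential]\label{prop:potential}
Let $U(x)=(1+\theta)x^2/2-\lambda x^4/4$ and $\Phi(X)=\E U(X)-I(X;X+N)$, where $I$ is mutual information. If $(X,V)$ is bounded and independent of $N$, then at $u=0$
\begin{align}
\tfrac{d}{du}\Phi(X+uV)&=\E[V\,(g-h)(X)],\label{eq:grad}\\
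\tfrac{d^2}{du^2}\Phi(X+uV)&=\E\bigl[\E[VN\mid Y]^2\bigr]-\E[V^2(h'-g')(X)].\label{eq:hess}
\end{align}
Hence \eqref{eq:dyn} is $\dot x_i=p_i^{-1}\partial_i\Phi$. A finitely supported equilibrium is stable (semistable) exactly when \eqref{eq:hess} is negative (nonpositive) for every nonzero function $V$ of the state.
\end{proposition}

In the original units, $(\mu/\tau)\Phi$ is the expected full-information potential minus $(\mu/\tau)I(d;Y)$. Atomistic producers thus adjust as though they paid jointly for the information reaching the regulator. Taking $V$ to be the indicator of one state shows that semistability implies
\begin{equation}
0\leq g'(x)\leq h'(x)\quad\text{at every state }x.\label{eq:slope}
\end{equation}

\section{The Number of Hidden States}

Let $\calN(\tau)$ be the largest number of states in an equilibrium, and let $\calN_s(\tau)$ be the largest number in a stable equilibrium.

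\subsection{Finiteness and weak feedback}

\begin{theorem}[Every equilibrium is finite]\label{thm:finite}
If $\theta\leq-1$, the only equilibrium is $d=0$. If $\theta>-1$, every equilibrium satisfies $|X|\leq A$ and $\E[(X-h(X))^2]\leq1$, and
\[
\calN(\tau)\leq7+26A^2=7+26\,\frac{\varepsilon-qr+\mu}{q}\,\tau .
\]
If in addition $q\geq\mu\tau$, every equilibrium has at most three states, and every semistable equilibrium has at most two.
\end{theorem}

The inequality $q>\mu\tau$ was introduced by \citet{jaag2026} to obtain a unique amplitude for the fair binary sunspot. The theorem gives it a second role: it excludes stable equilibria with more than two states.

\subsection{Proliferation at high precision}

\begin{theorem}[Linear and polynomial growth]\label{thm:growth}
Fix all parameters except $\tau$, with $\theta>-1$. There is $c>0$ such that, for all sufficiently large $\tau$:
\begin{enumerate}
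\item[(a)] if $-1<\theta<0$, some equilibrium has at least $c\tau$ states, so $\calN(\tau)=\Theta(\tau)$;
\item[(b)] if $\theta\geq0$, some equilibrium has at least $c\,\tau^{\log2/[2\log(6+4\theta)]}$ states.
\end{enumerate}
In both cases every state satisfies the fixed-beliefs criterion $h'>0$.
\end{theorem}

The range in (a) is $\varepsilon/q<r<(\varepsilon+\mu)/q$. These charges would eliminate specialization in the absence of anticipation. Without the cubic term, a Gaussian law of suitable variance would solve \eqref{eq:eq} in this range. The cubic term forces a finite support, but leaves room for as many atoms as Theorem~\ref{thm:finite} permits, up to a constant factor.

\section{Stable States and Persistent Misdiagnosis}

The fixed-beliefs criterion removes none of the equilibria just constructed. Allowing beliefs to adjust reduces the count sharply.

\begin{theorem}[The threshold for stable multiplicity]\label{thm:stable}
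Fix all parameters except $\tau$, with $\theta>-1$. For all sufficiently large $\tau$:
\begin{enumerate}
\item[(a)] if $\theta<3$, then $\calN_s(\tau)=2$;
\item[(b)] if $\theta>3$, then
\begin{equation}
\calN_s(\tau)=\frac{\log\tau}{2\log(3+2\theta)}+O(1);\label{eq:count}
\end{equation}
\item[(c)] a semistable equilibrium with more than two states has a state of probability at most $A^{-2}$.
\end{enumerate}
The upper bounds in (a) and (b) also hold for semistable equilibria.
\end{theorem}

The threshold has a direct interpretation. Suppose that the regulator is convinced that $X=-A$. A reversal can persist against the resulting service only if $h(x)=-A$ has a positive solution. By \eqref{eq:factor}, this requires $\theta\geq3$. For $\theta>3$, define
\begin{equation}
a_0=-A,\qquad a_1=\frac A2\Bigl(1+\sqrt{1-4/s}\Bigr),\qquad
h(a_{k+1})=a_k,\quad a_{k+1}\geq a_1 .\label{eq:ladder}
\end{equation}
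The point $a_{k+1}$ is the activity sustained by the diagnosis $a_k$. These points approach $A$ geometrically, and the ladder ends when its steps become comparable to the noise.

\begin{proposition}[Stable ladders]\label{prop:ladder}
Fix $\theta>3$ and $\epsilon>0$. For large $A$ there is a stable equilibrium with states $x_0<\dots<x_n$, where $n=\log A/\log\Lambda+O(1)$ and $|x_k-a_k|\leq1$, such that
\[
\E\bigl[\Pr(X=x_{k-1}\mid Y)\bigm| X=x_k\bigr]\geq1-\epsilon\qquad(1\leq k\leq n).
\]
The bounded term depends only on $\theta$ and $\epsilon$, and $\Pr(X\neq x_0)\leq e^{-A^2}$.
\end{proposition}

The regulator has the correct prior and a precise signal, yet it almost always misidentifies every state except $x_0$. At $x_1$ it serves the wrong population. The upper bound in \eqref{eq:count} shows that no other stable arrangement exceeds this ladder by more than a bounded number of states.

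\paragraph{An analytical example.}
Let $\alpha=3$, $q=24/25$, $r=1$, and $\mu=8/35$. Then $\theta=7/2$, $a_1=2A/3$, and $\Lambda=10$. Asymptotically, each hundredfold increase in precision adds one stable state on average.

\section{Policy Implications and Model Scope}

The corrective charge determines which count applies. A charge $r\geq(\varepsilon+\mu)/q$ leaves only $d=0$. Any lower charge admits a stable two-state equilibrium once monitoring is precise enough. If the charge still exceeds $(\varepsilon-3\mu)/q$, two states are all that a stable equilibrium can have at high precision. Below that level, stable ladders appear. In particular, they appear at any fixed $r<\varepsilon/q$ for every sufficiently small $\mu>0$, provided that $\tau$ is then taken large enough.

The results count possible states, and many of those states are rare. The moment bound in Theorem~\ref{thm:finite} places most of the probability near the three full-information values when $\tau$ is large. A large count therefore does not imply a large expected welfare loss. It matters for a regulator concerned with performance in unusual configurations. We hold the charge fixed, treat precision as a parameter, and do not model changes in sunspot probabilities. The analysis is confined to the two-population network.

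\section{Conclusion}

Anticipated monitoring creates hidden states that exist neither without monitoring nor under full information. Weak feedback justifies attention to at most two stable states. At high precision the same restriction is valid for $\theta<3$ and fails for $\theta>3$, where the maximum grows logarithmically at an explicit rate. We have not determined the stable count at $\theta=3$, or closed the gap between the two bounds on $\calN(\tau)$ for $\theta\geq0$.

\appendix

\section{Proofs of Proposition~\ref{prop:potential} and Theorem~\ref{thm:finite}}

In all appendices, $c$ and $C$ are positive constants that do not depend on $A$ or on the equilibrium. We use two classical facts. By \emph{Jensen's formula}, an entire function $F$ with $F(z_0)\neq0$ has at most $\log_2(\max_{|z-z_0|\leq2R}|F(z)|/|F(z_0)|)$ zeros in $|z-z_0|\leq R$. By the \emph{Poincar\'e--Miranda theorem}, a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if each $k$th component is positive on the upper $k$th face and negative on the lower one.

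\paragraph{The potential.}
Let $\rho_u(y)=\E\phi(y-X-uV)$. Up to a constant, $-I=\int\rho_u\log\rho_u$. Boundedness of $X$ and $V$ justifies differentiation under the integral, and integration by parts gives
\[
\frac d{du}\int\rho_u\log\rho_u=\E[V(\log\rho_u)'(X+uV+N)].
\]
At zero this is $\E[V(g(X)-X)]$, by \eqref{eq:bayes}. Also, $\partial_u\log\rho_u(y)=\E[VN\mid Y=y]$ at zero. A second differentiation and Gaussian integration by parts therefore give $\E[V^2(g'(X)-1)]+\E[VN\,\E[VN\mid Y]]$. Adding the derivatives of $\E U(X+uV)$, with $U'(x)=x-h(x)$, proves both formulas. The Jacobian $\operatorname{diag}(p)^{-1}\nabla^2\Phi$ is similar to a symmetric matrix congruent to $\nabla^2\Phi$, which proves the stability criterion.\qed

\paragraph{Boundedness.}
Put $A=0$ if $\theta\leq-1$. Then $h(x)>x$ for $x>A$ in all cases. Since $h(X)=\E[\E[X\mid Y]\mid X]$, Jensen's inequality gives $\E(h(X)-A)_+\leq\E(X-A)_+<\infty$. This forces $X\leq A$. Symmetrically $X\geq-A$, which also settles the case $\theta\leq-1$. Moreover,
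\[
\E(X-h(X))^2\leq\E(X-M(Y))^2\leq\E(X-Y)^2=1 .
\]

\paragraph{Counting zeros.}
Let $\theta>-1$. The function $g(z)=\int M(y)\phi(y-z)\,dy$ is entire, with $|g(z)|\leq Ae^{(\operatorname{Im}z)^2/2}$. Every state is a zero of $F=h-g$. By \eqref{eq:factor}, $F(2A)\geq(1+6s)A$, while $|F(z)|\leq(8+520s+e^{18A^2})A$ on $|z-2A|\leq6A$. All states lie within $3A$ of $2A$. Their number is thus at most $\log_2(88e^{18A^2})\leq7+26A^2$.

\paragraph{Weak feedback.}
Let $\lambda\geq1$. We have $g'''(x)=\E[M(x+N)(N^3-3N)]$ and $\E|N^3-3N|=2\phi(0)+8\phi(\sqrt3)<2$. If $A\leq3\lambda$, then $F'''>0$, so $F$ has at most three real zeros counted with multiplicity. If there are three distinct zeros, $F'<0$ at the middle one, which violates \eqref{eq:slope}.

If $A>3\lambda$, then $s\geq A^2>3A>9$. A state satisfies $|h(x)|\leq A$. With $u=|x|/A$, \eqref{eq:factor} gives $u(1-u)<1/9$, so $u<0.13$ or $u>0.87$. Now $h'=1+s(3u^2-1)$ and $0\leq g'(x)=\E[NM(x+N)]\leq A$. Hence $F'<0$ on the central interval and $F'>0$ on the two outer intervals. Each contains at most one state, and a central state violates \eqref{eq:slope}.\qed

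\section{Proof of Theorem~\ref{thm:growth}(a)}

Here $0<s<1$, $h'>0$, and $|h(x)|\leq|x|$ on $[-A,A]$. We minimize $\Phi$ with a small penalty per atom, show that the minimizer is an equilibrium, and then show that it has many atoms. We write $\Phi(P)$ when $X$ has law $P$, and take $A$ large.

\paragraph{A reference density.}
Let $W(y)=(s+3\lambda)y^2/2-\lambda y^4/4$. Then $\E W(x+N)-U(x)$ is constant in $x$. For $T$ normal with mean $s+3\lambda$ and variance $2\lambda$, we have the Hubbard--Stratonovich identity $e^{-W(y)}=\E e^{-Ty^2/2}$. Fix $\zeta>0$ with $J=[s-2\zeta,s+2\zeta]\subset(0,1)$. Define a probability density by
\[
\rho_*(y)\propto\E[e^{-Ty^2/2}\mathbf 1_{T\in J}]=e^{-W(y)-\ell(y)},\qquad
\ell(y)=-\log\Pr(T-\lambda y^2\in J).
\]
The equality follows by exponential tilting of $T$. Thus $\rho_*=\nu*\phi$, where $\nu$ is a mixture of centered normal laws with variances $1/T-1$. These variances lie in a fixed compact subset of $(0,\infty)$. For a compactly supported law $P$,
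\begin{equation}
\Phi(P)=\KL(P*\phi\,\|\,\rho_*)-\E\ell(Y)+\text{a constant independent of }P.\label{eq:kl}
\end{equation}

Define $L>0$ by $4\lambda L^2=\zeta$, so $L/A$ is a constant below one. For $|y|\leq2L$, the mean of $T-\lambda y^2$ is within $\zeta$ of $s$, and hence $\ell(y)\leq e^{-cA^2}$. Bounding the normal density below on $J$ gives $\ell(y)\leq CA^2(1+y^4)$ for all $y$. The Gaussian tail of $N$ now yields
\begin{equation}
0\leq\E\ell(Y)\leq e^{-cA^2}\quad\text{for every law on }[-L,L].\label{eq:ell}
\end{equation}
For random variables with values in $[-L,L]$, integrating \eqref{eq:grad} along a segment gives
\begin{equation}
|\Phi(X_1)-\Phi(X_0)|\leq2L\,\E|X_1-X_0|.\label{eq:lip}
\end{equation}

\paragraph{The penalized minimizer is an equilibrium.}
Let $\epsilon=5L^2e^{-sL^2/4}$. Minimize $\Phi(P)+\epsilon|\operatorname{supp}P|$ over laws on $[-L,L]$. This set is weakly compact, $\Phi$ is continuous, and support size is lower semicontinuous. A minimizer $P=\sum_{i=1}^np_i\delta_{x_i}$ therefore exists. Comparison with $\delta_0$ gives $\Phi(P)\leq0$.

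Put $K_i=\KL(\phi(\cdot-x_i)\,\|\,P*\phi)\leq-\log p_i$. The first-order condition in the weights says that $U(x_i)-K_i$ does not depend on $i$. Its $P$-average is $\Phi(P)\leq0$, so $p_i\leq e^{-U(x_i)}$. An atom at $\pm L$ would thus have mass at most $e^{-sL^2/4}<1$. Merging it with another atom would save $\epsilon$ and, by \eqref{eq:lip}, raise $\Phi$ by at most $4\epsilon/5$. All atoms are therefore interior. The first-order conditions in their positions are \eqref{eq:eq}.

\paragraph{The minimizer has many atoms.}
Let $\nu_L$ be $\nu$ conditioned on $[-L,L]$. Since $\nu_L*\phi\leq\rho_*/\nu([-L,L])$, we have $\KL(\nu_L*\phi\,\|\,\rho_*)\leq e^{-cA^2}$. Round $\nu_L$ to the midpoints of $k=\lceil\epsilon^{-1/2}\rceil$ equal subintervals. Minimality and \eqref{eq:lip} give $\Phi(P)\leq\Phi(\nu_L)+2L^2/k+\epsilon k$. By \eqref{eq:kl}, \eqref{eq:ell}, and Pinsker's inequality,
\begin{equation}
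\|P*\phi-\rho_*\|_1\leq e^{-cA^2}.\label{eq:close}
\end{equation}

Following \citet{ma2024}, choose $Q(x)=\sum_{j=0}^nc_je^{\mathrm ijx/\sqrt n}$ with $\sum|c_j|^2=1$ that vanishes at the $n$ atoms. The density of $\nu$ is at least $e^{-Cn}$ on $[-\pi\sqrt n,\pi\sqrt n]$. Parseval's identity gives $\int|Q|^2d\nu\geq e^{-Cn}$. At frequencies of modulus at most $\sqrt n$, the characteristic functions of $P$ and $\nu$ differ by at most $e^{n/2}\|P*\phi-\rho_*\|_1$. Expanding $|Q|^2$ and using \eqref{eq:close}, we obtain
\[
e^{-Cn}\leq\int|Q|^2\,d(\nu-P)\leq(n+1)e^{n/2}e^{-cA^2}.
\]
Hence $n$ is at least a constant multiple of $A^2$.\qed

\section{Proofs of Proposition~\ref{prop:ladder} and Theorem~\ref{thm:growth}(b)}

\paragraph{Priors with prescribed decision boundaries.}
Take points $x_0<\dots<x_n$ and boundaries $b_1<\dots<b_n$, with consecutive gaps at least one in each list. Put $\Delta_j=x_j-x_{j-1}$, and define probabilities by
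\begin{equation}
p_j\phi(b_j-x_j)=p_{j-1}\phi(b_j-x_{j-1}).\label{eq:weights}
\end{equation}
The posterior odds of $x_j$ against $x_{j-1}$ are then $e^{\Delta_j(y-b_j)}$. Let $Q_j(y)=\Pr(X\geq x_j\mid Y=y)$. For $y\leq b_j$, each later odds ratio is at most $1/e$, so $Q_j(y)\leq2e^{y-b_j}$. This bound is trivial for $y>b_j$. Symmetrically, $1-Q_j(y)\leq2e^{b_j-y}$. With $P_j(x)=\E Q_j(x+N)$, we have $g=x_0+\sum_j\Delta_jP_j$ and $P_j'(x)=\E[NQ_j(x+N)]$. Integrating the two bounds gives
\begin{equation}
\max\bigl\{|P_j(x)-\mathbf 1_{x>b_j}|,\ |P_j'(x)|\bigr\}\leq7e^{-|x-b_j|},\qquad
\E[N^2Q_j(x+N)]\leq7e^{x-b_j}.\label{eq:step}
\end{equation}

Fix $c_0>0$ and let $D\geq4$. Call $b_j$ \emph{remote} from $x$ if $|x-b_j|\geq\max\{D/4,c_0\Delta_j\}$. Since the boundaries are one apart or more,
\begin{equation}
\sum_{j\ \mathrm{remote}}7\Delta_je^{-|x-b_j|}\leq\eta:=\frac{14}{c_0}\sum_{l\geq0}(D/4+l)e^{-D/4-l}.\label{eq:remote}
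\end{equation}
Here $\eta\to0$ as $D\to\infty$, uniformly in $n$. Below, $c_0$ depends only on $\theta$. We first choose $D$ large and then take $A$ large.

\paragraph{Geometry of the ladder.}
Let $\theta>3$ and use \eqref{eq:ladder}. By \eqref{eq:factor}, $\kappa=h'(a_1)$ is positive and independent of $A$, and $h'\geq\kappa$ on $[a_1,\infty)$. Also $h'(x)\geq2\theta>6$ whenever $x>0$ and $h(x)\geq0$. The ratios $a_k/A$ do not depend on $A$ and increase to one.

Put $\gamma_k=a_k-a_{k-1}$. By the mean value theorem, $\gamma_k/\gamma_{k+1}$ is a value of $h'$ on $(a_k,a_{k+1})$. It lies in $(1,\Lambda]$ for $k=1$, since $\gamma_1>A>\gamma_2$, and in $[6,\Lambda]$ for $k\geq2$. Thus $1-a_k/A=O(6^{-k})$, the ratio is $\Lambda-O(6^{-k})$, and $\gamma_k=\Theta(A\Lambda^{-k})$. If $n(D)$ is the largest $n$ with $\gamma_{n+1}\geq D$, then for fixed $D$
\begin{equation}
n(D)=\log A/\log\Lambda+O(1),\qquad A-a_{n(D)}\leq2\Lambda D.\label{eq:nD}
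\end{equation}

\paragraph{Existence of the ladder equilibrium.}
Take $n=n(D)$ and $b_j=(a_j+a_{j+1})/2$. Let $w=\min\{1,\kappa/4\}$, and consider the box
\[
|x_0-a_0|\leq w,\qquad |x_k-a_k|\leq1\quad(1\leq k\leq n),
\]
with probabilities \eqref{eq:weights}. Every boundary is remote from every $x_k$, because $|x_k-b_j|\geq\gamma_{j+1}/4$ and $\Delta_j\leq2\Lambda\gamma_{j+1}$. Therefore
\[
|g(x_k)-x_{\max\{k-1,0\}}|\leq\eta,\qquad g'(x_k)\leq\eta .
\]
For large $A$, we have $h'\geq\kappa/2$ on the range of $x_1$ and $h'\geq6$ on the other ranges. On the upper $k$th face, $h(x_k)-g(x_k)$ is consequently at least $5w-\eta$ for $k=0$, at least $\kappa/4-\eta$ for $k=1$, and at least $5-\eta$ for $k\geq2$. The opposite bounds hold on the lower faces. The Poincar\'e--Miranda theorem gives an equilibrium.

By \eqref{eq:step}, the expected posterior probability of $x_{k-1}$ in state $x_k$ is at least $1-14e^{-D/4}$. Since $b_j>x_j$, \eqref{eq:weights} gives $p_j/p_{j-1}\leq e^{-\Delta_j^2/2}$. Together with $\Delta_1\geq3A/2-2$ and $\Delta_j\geq1$, this yields $1-p_0\leq e^{-A^2}$.

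\paragraph{Stability of the ladder.}
Put $v_k=\E[N^2\Pr(X=x_k\mid Y)\mid X=x_k]$ and $m_k=h'(x_k)-g'(x_k)$. The $L^2$ norm of $\E[N\mathbf 1_{X=x_k}\mid Y]$ is $\sqrt{p_kv_k}$. The triangle and Cauchy--Schwarz inequalities give
\[
\E\bigl[\E[VN\mid Y]^2\bigr]\leq\Bigl(\sum_k\frac{v_k}{m_k}\Bigr)\sum_kp_km_kV(x_k)^2 .
\]
We have $v_0\leq1$ and $m_0\geq5$. For $k\geq1$ we have $m_k\geq w$, and \eqref{eq:step} gives $v_k\leq7e^{-\gamma_{k+1}/4}\leq7\exp(-6^{n-k}D/4)$. Thus $\sum_kv_k/m_k<1$ for large $D$, and \eqref{eq:hess} is negative definite. This proves Proposition~\ref{prop:ladder}.\qed

\paragraph{Polynomial growth.}
For Theorem~\ref{thm:growth}(b) we place states at the boundaries as well as between them. Fix $v\in(0,1)$ so close to one that $h(vA)>0$ and $\kappa_1=h'(vA)>1$. In the rest of this appendix, let $a_0=-A$ and $a_1=vA$, and define the later $a_k\in(vA,A)$ by
\[
h(a_{2j})=a_j\quad(j\geq1),\qquad h(a_{2j-1})=\tfrac12(a_{j-1}+a_j)\quad(j\geq2).
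\]
The gaps $\gamma_k=a_k-a_{k-1}$ are fixed multiples of $A$, with $\gamma_1,\gamma_2>0$. For $k\geq3$ we have $h(a_k)-h(a_{k-1})=\gamma_{\lceil k/2\rceil}/2$, and so $\gamma_k\geq\gamma_{\lceil k/2\rceil}/(2\Lambda)$. It follows that $\gamma_k\geq cA(2\Lambda)^{-l}$ for $k\leq2^{l+1}$. Take the largest $l$ for which this bound is at least $D$, and put $n=2^l$. Then $n$ has order $A^{\log2/\log(2\Lambda)}$.

Write $h(a_{2j-1})=a_{j-1}+t_j\gamma_j$, where $t_1\in(0,1)$ is a constant and $t_j=1/2$ for $j\geq2$. Before choosing $D$, fix $K$ with $7e^{-K}<\min\{t_1,1-t_1\}$. We assign one unknown to each $k\in\{0,\dots,n\}$. For even $k$ it is $x_k\in[a_k-1,a_k+1]$. For odd $k=2j-1$ we set $x_k=a_k$, and the unknown is $b_j\in[a_k-K,a_k+K]$. The remaining boundaries are fixed at $b_j=a_{2j-1}$.

If $k\neq2j-1$, then $|x_k-b_j|\geq\frac12\min\{\gamma_{2j-1},\gamma_{2j}\}$, so $b_j$ is remote from $x_k$. By \eqref{eq:remote},
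\[
|g(x_{2j})-x_j|\leq\eta,\qquad
\bigl|(h-g)(x_{2j-1})-\gamma_j[t_j-P_j(x_{2j-1})]\bigr|\leq1+\eta .
\]
On the upper face for an even $k$, $(h-g)(x_k)\geq\kappa_1-1-\eta>0$. On the upper face for $k=2j-1$, we have $P_j(x_k)\leq7e^{-K}$ and $\gamma_j\geq D$, so again $(h-g)(x_k)>0$. The lower faces give the opposite signs. The Poincar\'e--Miranda theorem supplies an equilibrium with $n+1$ states, and $h'\geq\kappa_1$ at each of them.\qed

\section{Proof of Theorem~\ref{thm:stable}}

Fix $\theta>-1$. The four lemmas concern an arbitrary semistable equilibrium. They hold once $A$ exceeds a threshold depending only on $\theta$ and the stated parameters. By \eqref{eq:slope}, $g'\leq\Lambda$ at every state.

\begin{lemma}[Localization]\label{lem:local}
For each $K\geq1$ there is $C_K$ such that every state $x$ satisfies
\begin{gather}
M(x-K)-\Lambda/K\leq h(x)\leq M(x+K)+\Lambda/K,\label{eq:L1}\\
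\E[e^{|X-h(x)|}\mid Y=y]\leq C_K\qquad(|y-x|\leq K).\label{eq:L2}
\end{gather}
Some state therefore lies within $C_*=\log C_1$ of $h(x)$. Moreover, for each $\eta>0$ there is $R=R(K,\eta)$ such that, for $|y-x|\leq K$, $M(y)$ is within $\eta$ of the convex hull of the states in $[h(x)-R,h(x)+R]$.
\end{lemma}

\begin{proof}
We have $\int M'(x+u)\phi(u)\,du=g'(x)\leq\Lambda$. Since $\Pr(N>u)\leq\phi(u)/K$ for $u\geq K$,
\[
h(x)-M(x+K)\leq\int_K^\infty M'(x+u)\Pr(N>u)\,du\leq\Lambda/K .
\]
The other half of \eqref{eq:L1} is symmetric. Also $M(x+K)-M(x-K)\leq\Lambda/\phi(K)$, so $|M(y)-h(x)|\leq\Lambda/\phi(K)+\Lambda/K$ for $|y-x|\leq K$. Apply this with $K+1$, and use the last identity in \eqref{eq:bayes} with $u=\pm1$, to obtain \eqref{eq:L2}. By \eqref{eq:L2}, conditioning the posterior on $|X-h(x)|\leq R$ changes its mean by an amount that tends uniformly to zero as $R\to\infty$.
\end{proof}

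\begin{lemma}[No central states]\label{lem:center}
There is $\delta>0$ such that $B=[-\delta A,\delta A]$ contains no state.
\end{lemma}

\begin{proof}
If $\theta>0$, choose $\delta$ so that $h'<0$ on $B$ and use \eqref{eq:slope}. Otherwise choose it so that $k=3s\delta^2-\theta<1$. Then $0\leq h'\leq k$ on $B$. Let $V=\mathbf 1_{X\in B}$ and $b=\E[V\mid Y]$. We have $\E[V^2g'(X)]=\E[b\Var(N\mid Y)]$ and $\Var(N\mid Y)\geq b\Var(N\mid Y,V=1)$. Also $\E[VN\mid Y]=b\,\E[N\mid Y,V=1]$. If $\E V>0$, semistability gives
\[
k\,\E V\geq\E[V^2g'(X)]+\E\bigl[\E[VN\mid Y]^2\bigr]
\geq\E\bigl[b^2\,\E[N^2\mid Y,V=1]\bigr]=\E[bVN^2].
\]
Choose $K$ with $\E[N^2\mathbf 1_{|N|\leq K}]>k$. For $x\in B$ we have $|h(x)|\leq k\delta A$. Thus \eqref{eq:L2} gives $b\geq1-C_Ke^{-(1-k)\delta A}$ on the event $\{V=1,\ |N|\leq K\}$. For large $A$ this makes $\E[bVN^2]>k\,\E V$, a contradiction.
\end{proof}

\begin{lemma}[Nearby states require distinct diagnoses]\label{lem:split}
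For $\kappa,D>0$ there is $R$ with the following property. If $x<x'\leq x+D$ are states and $h'\geq\kappa$ on $[x,x']$, then two states at least $\kappa/2$ apart lie within $R$ of $h(x)$.
\end{lemma}

\begin{proof}
The function $g'-h'$ integrates to zero over $[x,x']$ and is nonpositive at both ends. It therefore attains a nonnegative maximum at an interior point $\xi$. There $g'(\xi)\geq\kappa$ and $g'''(\xi)\leq6\lambda\leq\kappa$. Since $N^2-1\geq3-4\cdot\mathbf 1_{|N|\leq2}$,
\[
\kappa\geq g'''(\xi)=\E[M'(\xi+N)(N^2-1)]\geq3\kappa-4\phi(0)[M(\xi+2)-M(\xi-2)].
\]
Hence $M(\xi+2)-M(\xi-2)\geq\kappa$. Apply the last assertion of Lemma~\ref{lem:local} with $K=D+2$ and $\eta=\kappa/4$.
\end{proof}

\begin{lemma}[Isolated end clusters]\label{lem:end}
For every $D>0$ there is $D'>D$ such that, if $[A-D',A-D)$ contains no state, then $[A-D,A]$ contains at most one, and any such state is within $1/4$ of $A$. The reflected statement holds at $-A$.
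\end{lemma}

\begin{proof}
Put $K=8\Lambda/s$. Let $R$ be at least $R(K,s/8)$ from Lemma~\ref{lem:local}, and at least the radius from Lemma~\ref{lem:split} with both parameters equal to one. Set $D'=\Lambda D+R$, and let $x$ be the smallest state in $[A-D,A]$. Since $h(x)\geq A-\Lambda D$, all states within $R$ of $h(x)$ lie in $[x,A]$. Thus $M(x-K)\geq x-s/8$, and \eqref{eq:L1} gives $x-h(x)\leq s/4$. By \eqref{eq:factor}, $x-h(x)\geq s(A-x)$ for large $A$, so $A-x\leq1/4$.

For large $A$ we also have $h'\geq1$ on $[x,A]$. A second state there would, by Lemma~\ref{lem:split}, produce two states in $[x,A]$ at distance at least $1/2$. This is impossible.
\end{proof}

\paragraph{The two possible configurations.}
Put $D_*=C_*/(s\delta)$. On $[\delta A,A]$ we have $x-h(x)\geq s\delta(A-x)$. Consequently,
\begin{equation}
\text{if a state $x$ lies in $(0,A-D_*)$, a smaller state lies within $C_*$ of $h(x)$.}\label{eq:descent}
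\end{equation}
Call the positive side \emph{long} if it has a state below $A-D_*$, and define a long negative side symmetrically. By Lemma~\ref{lem:end}, a side that is not long has at most one state, within $1/4$ of its endpoint.

If the positive side is long, apply \eqref{eq:descent} to its smallest state $x^+$. The smaller state is negative, so Lemma~\ref{lem:center} gives $h(x^+)<0$. If the negative side is long, its largest state likewise satisfies $h(x^-)>0$. Both cannot occur, because $h=g$ at states and $g$ is nondecreasing.

An equilibrium with more than two states therefore has, after a reflection, a long positive side and exactly one negative state $x_0$, with
\begin{equation}
x_0\leq-A+\tfrac14,\qquad h(x^+)\leq-A+C_*+1.\label{eq:long}
\end{equation}
Then $x^+-h(x^+)\geq A$ for large $A$. The moment bound in Theorem~\ref{thm:finite} proves (c).

\paragraph{Part (a).}
If $\theta<3$, then $s<4$ and \eqref{eq:factor} gives $h(x)+A\geq(1-s/4)A$ on $[0,A]$. This contradicts \eqref{eq:long} for large $A$, so there are at most two states.

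For attainment, consider the fair law on $\pm x$ with $x\in[A-1,A]$. The estimator $x\operatorname{sign}Y$ shows that $\E\Var(X\mid Y)\leq4x^2\Pr(N>x)=o(1)$. By symmetry, $g(x)=x-o(1)$, $g(x)<x$, and $g'(\pm x)=o(1)$. Since $h(A)=A$ and $h(A-1)=A-\Lambda+o(1)$, some such $x$ solves \eqref{eq:eq}. The first term of \eqref{eq:hess} is at most $\E V^2$, while $(h'-g')(\pm x)\to\Lambda>1$. This equilibrium is stable.

\paragraph{Part (b): states lie near the ladder.}
Proposition~\ref{prop:ladder} gives the lower bound. For the upper bound, assume \eqref{eq:long}, take $a_k$ from \eqref{eq:ladder}, and let $\kappa=h'(a_1)$. Positive states satisfy $h'\geq0$ and $h\geq-A$, so they lie in $[a_1,A]$.

Set $C'=(C_*+1)\max\{1,1/\kappa\}$. We claim that every state $x<A-D_*$ is within $C'$ of some $a_k$. This holds for $x_0$. Proceed through the positive states in increasing order, and let $x'$ be the smaller state given by \eqref{eq:descent}. If $x'=x_0$, then $|x-a_1|\leq(C_*+1)/\kappa$. Otherwise $|x'-a_k|\leq C'$ for some $k\geq1$. Both $h(x)$ and $a_k$ are then positive, so $h'\geq6$ between $x$ and $a_{k+1}$. Hence $|x-a_{k+1}|\leq(C_*+C')/6\leq C'$.

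\paragraph{Part (b): each step carries at most one state.}
Take $R$ from Lemma~\ref{lem:split} with parameters $\kappa$ and $2C'$. Put $D=R+(\Lambda+1)C'+D_*+1$ and $n=n(D)$. We show by induction that at most one state is within $C'$ of $a_k$ for each $k\leq n$. This is known for $k=0$. Two such states for $1\leq k\leq n$ would give, by Lemma~\ref{lem:split}, two distinct states within $R+\Lambda C'$ of $a_{k-1}$. They lie below $A-D_*$, so each is within $C'$ of some $a_j$. The gaps adjacent to $a_{k-1}$ are at least $D$, which forces $j=k-1$. This contradicts the induction hypothesis.

\paragraph{Part (b): the remaining states.}
By \eqref{eq:nD}, all but at most $n+1$ states lie in $[A-D_1,A]$, where $D_1=2\Lambda D+C'$. Apply Lemma~\ref{lem:end} with parameter $2D_1+1$. Either $[A-D_1,A]$ contains at most one state, or there is a state $x\in[A-D',A-2D_1-1)$.

In the second case $A-g(x)=A-h(x)\leq\Lambda D'$. Since $A-M\geq0$ and $g$ is nondecreasing,
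\[
|A-g(z)|\leq e^{(\operatorname{Im}z)^2/2}\,[A-g(\operatorname{Re}z)]\leq\Lambda D'e^{(\operatorname{Im}z)^2/2}
\qquad(\operatorname{Re}z\geq x).
\]
On the disc $|z-A-1|\leq2D_1+2$, both $A-g$ and $h-A$ are therefore bounded independently of $A$. At its center, $h-g\geq1$. Jensen's formula bounds the number of zeros in $[A-D_1,A]$ by a constant. The total number of states is at most $n+O(1)$. Equation \eqref{eq:nD} and $\log A=\frac12\log\tau+O(1)$ complete the proof.\qed

\end{document}
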